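# Clustered bases versus deep orthogonal decomposition: sharp constants for making a dictionary continuous

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Deep Orthogonal Decomposition (DOD) approximates a solution manifold with a basis that depends continuously on $p$ parameters. A dictionary instead switches among $c$ fixed subspaces of dimension $n$. We determine by how much the dictionary can outperform the best DOD in the worst-case error. With the same number of modes and $p\ge2$, the largest ratio is exactly $1/\sin(\pi/2c)$, for every $n$, and an explicit DOD meets this bound. With $k<\min\{n,p-1\}$ additional modes, the ratio has exact order $c^{1/(k+1)}$. With proportionally many additional modes, its square is asymptotically $1+n/k$ rounded down to the set of scalars that are sums of $\min\{c,p+1\}$ orthogonal projections. For large dictionaries, this gives a finite staircase when $p\le2$, an infinite one when $p=3$, and two infinite staircases joined by an arc when $p\ge4$.

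## 1 Introduction

Reduced order models replace an expensive solver with an approximation in a small linear space. When some parameters move an obstacle, a source or a front, no single small space is accurate, and the space has to depend on those parameters.

There are two common ways to arrange this. One stores a dictionary of local bases and assigns one to each parameter, as in clustered Proper Orthogonal Decomposition (POD). The other lets the basis vary continuously, as in the DOD of Franco, Manzoni, Zunino and Hesthaven [1]. These authors regard clustered POD as a rudimentary DOD. They compare the two at a fixed reduced dimension and find that a very large number of clusters would be needed to match their network.

However, a dictionary can jump between bases and a DOD cannot. This suggests the reverse question: *given a dictionary with $c$ clusters and $n$ modes, how accurate a DOD is guaranteed to exist?*

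Let $\kappa$ be the worst possible ratio between the uniform error of the best DOD with $n+k$ modes and that of the best such dictionary. With $q=\min\{c,p+1\}$, we obtain the following answers.

| Additional modes | Worst ratio |
|---|---|
| $k=0$, with $p\ge2$ | $\kappa=1/\sin(\pi/2c)$ |
| $k<\min\{n,p-1\}$ | $\kappa\asymp c^{1/(k+1)}$ as $c\to\infty$ |
| $k\ge q-2$ | $\lfloor 1+\frac{n}{k+1}\rfloor_q\le\kappa^2\le\lfloor 1+\frac{n}{k+3-q}\rfloor_q$ |

Here $\lfloor\cdot\rfloor_q$ rounds down to an explicit set, described in Section 5. We assume no spectral gap and no regularity beyond continuity.

Section 2 fixes the notation, presents an example and discusses earlier work. Sections 3, 4 and 5 treat the three rows of the table, and Section 6 lists what remains open. Two technical lemmas are proved in the Appendices.

## 2 Problem setup

Let $H$ be an infinite-dimensional real Hilbert space, such as $L^2(\Omega)$. We identify an $m$-tuple in $H$ with a linear map $V:\mathbb R^m\to H$, and call it orthonormal if $V^*V=I$.

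Let $\Theta=[0,1]^p$, let $\Theta'$ be a compact subset of a Euclidean space, and let
$$\Theta\times\Theta'\ni(\mu,\nu)\mapsto u_{\mu,\nu}\in H$$
be continuous. As in [1], the basis may depend on $\mu$ but not on $\nu$. The two errors to be compared are
$$\mathcal E_{\rm DOD}(m):=\inf_{\mathbf V}\ \sup_{\mu,\nu}\ \|u_{\mu,\nu}-\mathbf V_\mu\mathbf V_\mu^*u_{\mu,\nu}\|,$$
$$\mathcal E_{\rm dict}(n,c):=\inf_{\mathcal V_1,\dots,\mathcal V_c}\ \sup_\mu\ \min_i\ \sup_\nu\ \operatorname{dist}(u_{\mu,\nu},\mathcal V_i).$$
The first infimum is over continuous families of orthonormal $m$-tuples, and the second is over subspaces of dimension $n$. By universal approximation, the first is unchanged if $\mathbf V$ must be a ReLU network followed by Gram–Schmidt orthonormalization, denoted ORTH. The cluster is selected from $\mu$, as in [1, Section 2.2].

For $m\ge n\ge1$ and $c\ge2$, let $\kappa_{p,c}(n,m)$ be the smallest constant such that
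$$\mathcal E_{\rm DOD}(m)\le\kappa_{p,c}(n,m)\,\mathcal E_{\rm dict}(n,c)$$
for all $\Theta'$ and all $u$. Throughout, we set
$$k:=m-n,\qquad q:=\min\{c,p+1\}.$$
Given a dictionary, $V_i$ is an orthonormal basis of $\mathcal V_i$, $P_i:=V_iV_i^*$, and $\mathcal A:=\mathcal V_1+\dots+\mathcal V_c$ is the ambient space.

**Remark 1.** Infinite dimension is only a convenience. All our examples are finite-dimensional, and the upper bounds hold in any state space of dimension at least $cn+m$.

### 2.1 An instructive example

Let $p\ge2$. For $\phi\in\mathbb R/\pi\mathbb Z$, let $\ell_\phi\subset\mathbb R^2$ be the line through $(\cos\phi,\sin\phi)$, and put
$$E_\phi:=\ell_\phi\oplus\mathbb R^{n-1}\subset\mathbb R^{n+1}\subset H.$$
Let $\phi(\mu)$ be half the polar angle of $(\mu_1,\mu_2)$ about the center of the unit square. Take a smooth $\chi(\mu_1,\mu_2)\in[0,1]$ that vanishes near the center and equals one on a circle around it. For $\nu$ in the unit sphere of $\mathbb R^{n+1}$, define
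$$u_{\mu,\nu}:=\chi(\mu)\,P_{E_{\phi(\mu)}}\nu ,\tag{1}$$
where $P_E$ is the orthogonal projection onto $E$. The dictionary $\{E_{\pi i/c}\}_{i=1}^c$ has error at most $\sin(\pi/2c)$.

Now take any DOD with $n$ modes, and follow a continuous basis $U_\phi$ of $E_\phi$ once around the circle. The basis returns with its orientation reversed, whereas $\mathbf V_\mu$ returns to its initial value. Hence $\det(\mathbf V_\mu^*U_\phi)$ vanishes somewhere. At that point a solution of norm one is orthogonal to every DOD mode. Thus $\mathcal E_{\rm DOD}(n)=1$, and
$$\kappa_{p,c}(n,n)\ge\frac1{\sin(\pi/2c)}.\tag{2}$$

### 2.2 Existing results in the literature

Theorem 1 of [1] shows that a DOD reaches the Kolmogorov widths of the $\mu$-slices *on average* over $\mu$. In that setting a jump can be hidden in a thin layer. Franco [2] studies when optimal parametric bases are measurable or continuous, the latter under uniqueness assumptions. Kotowski and Ohlberger [3] relate the complexity of a DOD to the regularity of an optimal basis map.

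Dictionaries are analyzed in [4], and interpolation of local bases on the Grassmann manifold in [5, 6]. Kressner and Lam [7] use a constant Gaussian sketch for parameter-dependent matrices, a device we also use in Section 4. A sharp oversampling factor for a different restriction, namely bases made of snapshots, is given in [8]. To our knowledge, the constant $\kappa_{p,c}$ has not been studied.

Our proofs borrow ideas from other areas.

- **Lemma 1.** For $n=1$, its conclusion is the equal-width case of Fejes Tóth's zone conjecture, proved by Jiang and Polyanskii [9]. We extend to subspaces the argument of Ortega-Moreno [10], as streamlined by Zhao [11].
- **Lemma 4.** The choice of radii follows the regular-ball technique of Gromov [12].
- **Lemma 5.** The set of scalar sums of projections was found by Kruglyak, Rabanovich and Samoilenko [13]. The two complement operations and the "spectral tetris" construction come from that work and from the theory of tight fusion frames [14, 15]. We apply them also when no tight frame exists.

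The oblique projection estimate of Section 3.2 is standard in data assimilation [16]. The use of the Borsuk–Ulam theorem for lower bounds is classical in approximation theory; see [17].

## 3 Deep Orthogonal Decomposition with no additional modes

The example of Section 2.1 uses two parameters and one moving mode. Our first result says that more parameters or more modes cannot make matters worse.

**Theorem 1.** *For all $n\ge1$, $p\ge2$ and $c\ge2$,*
$$\kappa_{p,c}(n,n)=\frac1{\sin(\pi/2c)}.$$

In view of (2), it remains to construct a DOD. We first find a subspace that is far from orthogonal to every member of the dictionary. We then interpolate in the chart that it defines.

### 3.1 Choosing a reference subspace

For orthonormal $n$-tuples $W$ in $\mathcal A$, let
$$D(W):=\prod_{i=1}^c|\det(W^*V_i)|\in[0,1].$$

**Lemma 1.** *Every maximizer $W$ of $D$ satisfies $\sigma_{\min}(W^*V_i)\ge\sin(\pi/2c)$ for all $i$.*

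In the metric that [1] uses to measure adaptivity, this says that any $c$ subspaces of equal dimension lie in a ball of radius $\cos(\pi/2c)$.

*Proof.* The product of the determinants is a nonzero polynomial on $\mathcal A^n$. Orthonormalizing a tuple at which it does not vanish shows that $\max D>0$.

Let $D(W)>0$, and suppose that $\sigma_{\min}(W^*V_i)=\sin\gamma$ with $0<\gamma<\pi/2c$. By the singular value decomposition, after an orthogonal change of basis in $W=[w_1,\dots,w_n]$, there is a unit vector $v\in\mathcal V_i$ of the form
$$v=w_n\sin\gamma+z\cos\gamma,$$
where $z\in\mathcal A$ is a unit vector orthogonal to all the $w_j$. Define
$$W(s):=[w_1,\dots,w_{n-1},\,w_n\cos s-z\sin s],\qquad f(s):=\prod_{j=1}^c\det(W(s)^*V_j).$$
Each $W(s)$ is orthonormal. Only one column moves, so each determinant is linear in $(\cos s,\sin s)$. Hence $f$ is a real trigonometric polynomial of degree at most $c$, whatever $n$ is. Moreover, $W(\gamma)^*v=0$, so $f(\gamma)=0$.

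The Bernstein–Szegő inequality [18, Section 5.1] states that such a polynomial satisfies $f'^2+c^2f^2\le c^2\max f^2$. Thus $\arcsin(f/M)$ is $c$-Lipschitz for every $M>\max|f|$. Comparing $s=0$ with $s=\gamma$ gives
$$D(W)\le\sin(c\gamma)\,\max_sD(W(s)).\tag{3}$$
Since $\sin(c\gamma)<1$, the tuple $W$ is not a maximizer. ∎

### 3.2 Architecture design

In all the upper bounds below, we fix $\varepsilon>\mathcal E_{\rm dict}(n,c)$ and a dictionary whose error is less than $\varepsilon$. We first replace its classifier with continuous weights.

**Lemma 2.** *There is a continuous piecewise linear map $t:\Theta\to\mathbb R^c$ with $t_i\ge0$ and $\sum_it_i=1$, having at most $q$ nonzero entries at each point, such that*
$$t_i(\mu)>0\quad\Longrightarrow\quad\sup_\nu\operatorname{dist}(u_{\mu,\nu},\mathcal V_i)<\varepsilon.$$

*Proof.* The sets on which the inequality on the right holds form an open cover of $\Theta$. Triangulate $\Theta$ so finely that the star of each vertex lies in one of them, say the $i$th. Assign the $i$th coordinate vector to that vertex and interpolate linearly. ∎

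*Proof of Theorem 1.* With $W$ as in Lemma 1, put
$$X_i:=V_i(W^*V_i)^{-1},\qquad X_\mu:=\sum_it_i(\mu)X_i,\qquad\mathbf V_\mu:=\operatorname{ORTH}(X_\mu).\tag{4}$$
Since $W^*X_\mu=I$, the tuple $X_\mu$ has full rank, and $\mathbf V$ is continuous.

For $u\in H$, the residual $r_i:=u-X_iW^*u$ satisfies $W^*r_i=0$ and $(I-P_i)r_i=(I-P_i)u$. Lemma 1 gives
$$\|P_i(I-WW^*)\|=\|(I-WW^*)P_i\|\le\cos(\pi/2c),$$
so $\|(I-P_i)r_i\|\ge\sin(\pi/2c)\|r_i\|$. Therefore
$$\|u-\mathbf V_\mu\mathbf V_\mu^*u\|\le\Big\|\sum_it_i(\mu)r_i\Big\|\le\frac{1}{\sin(\pi/2c)}\sum_it_i(\mu)\operatorname{dist}(u,\mathcal V_i).\tag{5}$$
For $u=u_{\mu,\nu}$, the last sum is at most $\varepsilon$. Let $\varepsilon$ decrease to $\mathcal E_{\rm dict}(n,c)$ and combine with (2). ∎

Formula (4) has the architecture proposed in [1]. The seed module is the piecewise linear map $t$, the root modules are linear, and the last block is ORTH.

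**Remark 2.** Global optimization is not needed. Fix $0<\delta<1$ and start from any $W_0$ with $D(W_0)>0$. As long as some cluster has $\gamma<(1-\delta)\pi/2c$, replace $W$ with the best $W(s)$. By (3), each step multiplies $D$ by at least $1/\cos(\delta\pi/2)\ge e^{\delta^2}$. The procedure therefore stops within $\delta^{-2}\log(1/D(W_0))$ line searches.

**Remark 3.** Theorem 1 also holds if the suprema over $\nu$ are replaced by root mean squares, which is the POD criterion. The upper bound follows from (5) and Minkowski's inequality. For the lower bound, take $\nu$ uniform in (1). The dictionary error is then at most $\sin(\pi/2c)/\sqrt{n+1}$, and the DOD error is at least $1/\sqrt{n+1}$.

## 4 Deep Orthogonal Decomposition with a few additional modes

The constant in Theorem 1 grows linearly in $c$. Each additional mode lowers the exponent.

**Theorem 2.** *There is a constant $C_m$, depending only on $m=n+k$, such that*
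$$\kappa_{p,c}(n,n+k)\le C_m\sqrt{p+1}\;c^{1/(k+1)}.$$
*If $k<\min\{n,p-1\}$, then also $\kappa_{p,c}(n,n+k)\ge\pi^{-1}c^{1/(k+1)}$.*

### 4.1 General considerations

With $t$ as in Lemma 2, let
$$B_\mu:=\sum_it_i(\mu)(I-P_i),\qquad\text{so that}\qquad\langle u_{\mu,\nu},B_\mu u_{\mu,\nu}\rangle\le\varepsilon^2.$$
To build a DOD, it suffices to find $m$ measurements that detect every direction in which $B_\mu$ is small.

**Lemma 3.** *Let $T_\mu:H\to\mathbb R^m$ be linear maps that vanish on $\mathcal A^\perp$ and depend continuously on $\mu$. Suppose that*
$$T_\mu r=0\quad\Longrightarrow\quad\|r\|^2\le K^2\langle r,B_\mu r\rangle.$$
*Then $\mathcal E_{\rm DOD}(m)\le K\varepsilon$.*

*Proof.* For $\eta>0$, let $X_\mu:=(B_\mu+\eta I)^{-1}T_\mu^*$. Its range lies in $\mathcal A$. In the inner product $\langle\cdot,(B_\mu+\eta I)\cdot\rangle$, the orthogonal complement of this range is $\ker T_\mu$. Thus $u_{\mu,\nu}=X_\mu a+r$, with $T_\mu r=0$ and
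$$\|r\|^2\le K^2\langle r,(B_\mu+\eta I)r\rangle\le K^2(\varepsilon^2+\eta\|u_{\mu,\nu}\|^2).$$

Fix $\varepsilon'>K\varepsilon$. For small $\eta$, every $(\mu,\nu)$ admits an $a$ with $\|u_{\mu,\nu}-X_\mu a\|<\varepsilon'$. The same $a$ works in a neighborhood, so by compactness finitely many vectors $a$ suffice.

Let $Z$ be an orthonormal $m$-tuple in $\mathcal A^\perp$. For $\delta>0$, the tuple $X_\mu+\delta Z$ has full rank, and its orthonormalization is a DOD with error at most $\varepsilon'+\delta\max|a|$. Let $\delta\to0$ and then $\varepsilon'\to K\varepsilon$. ∎

The measurements will come from the following lemma, proved in Appendix A. Its constant does not depend on the dimension of $\mathcal A$, which grows with $c$.

**Lemma 4.** *For each $m\ge1$ there is $\gamma_m>0$ with the following property. Let $\rho>0$, and let $\mathcal N\subset\mathcal A$ be a finite set of vectors of norm at least $1/2$, with $\#\mathcal N\cdot\rho^m\le\gamma_m$. Then some linear map $G:\mathcal A\to\mathbb R^m$ has no zero in the convex hull of any subset of $\mathcal N$ of diameter at most $\rho$.*

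### 4.2 Proof of Theorem 2

*Upper bound.* Let $0<h\le1/4$. In each $\mathcal V_i$, take a cubic lattice whose cells have diameter $h$. Let $\mathcal N$ collect the points of all these lattices with norm in $[1-2h,1+h]$. Comparing volumes gives $\#\mathcal N\le C_n\,c\,h^{1-n}$. Hence Lemma 4 applies with $\rho=4h$ and
$$h=h_m\,c^{-1/(k+1)},$$
provided that the constant $h_m>0$ is small enough. With the resulting $G$, set
$$T_\mu:=G\sum_i\Big(t_i(\mu)-\frac1{2q}\Big)_+P_i.$$
At least one coefficient is positive, because $\max_it_i\ge1/q$.

Let $y$ be a unit vector, and suppose that $\|y-P_iy\|\le h$ whenever $t_i(\mu)>1/(2q)$. Each such $P_iy$ is a convex combination of the vertices of its lattice cell. These vertices belong to $\mathcal N$ and lie within $2h$ of $y$. Lemma 4 then gives $T_\mu y\ne0$.

Consequently, $T_\mu y=0$ implies $\langle y,B_\mu y\rangle\ge h^2/(2q)$. Lemma 3 applies with $K=\sqrt{2q}/h$, which is the claimed bound.

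*Lower bound.* Let $d:=k+1\le\min\{n,p-1\}$ and $b:=\lfloor c^{1/d}\rfloor$. The torus $(\mathbb R/\pi\mathbb Z)^d$ embeds smoothly in $\mathbb R^{d+1}$, and hence in the interior of $\Theta$. Over it, consider the bundle
$$E_\phi:=\ell_{\phi_1}\oplus\dots\oplus\ell_{\phi_d}\oplus\mathbb R^{n-d}\subset\mathbb R^{n+d}.$$
Define $u$ by (1), with $\nu$ in the unit sphere of $\mathbb R^{n+d}$. Now $\phi(\mu)$ is the retraction of a tubular neighborhood onto the torus, and $\chi$ is a cutoff supported in that neighborhood and equal to one on the torus. The $b^d\le c$ spaces $E_\phi$ with all $\phi_l\in(\pi/b)\mathbb Z$ form a dictionary with error at most $\sin(\pi/2b)$.

Suppose that a DOD with $n+k$ modes had error less than one. Then $\mathbf V_\mu^*$ would embed $E$ in the trivial bundle of rank $n+k$ over the torus, with a complement $E'$ of rank $d-1$. Let $x_1,\dots,x_d$ be the standard generators of the mod 2 cohomology of the torus, so that $x_l^2=0$. By the Whitney product formula [19], the total Stiefel–Whitney class of $E'$ would be
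$$\prod_l(1+x_l)^{-1}=\prod_l(1+x_l).$$
Its term $x_1\cdots x_d$ of degree $d$ is nonzero, which is impossible in rank $d-1$. Hence $\kappa\ge1/\sin(\pi/2b)\ge2b/\pi\ge c^{1/d}/\pi$. ∎

Theorem 2 gives a meaning to the slope of an error-versus-clusters curve.

**Corollary 1.** *If $\liminf_{c\to\infty}c^{1/(k+1)}\mathcal E_{\rm dict}(n,c)=0$, then $\mathcal E_{\rm DOD}(n+k)=0$.*

## 5 Deep Orthogonal Decomposition with many additional modes

Set $\Sigma_2:=\{0,1,2\}$ and $\Sigma_3:=\{0,1,\frac32,2,3\}$. For $q\ge4$, the sequence
$$\alpha_0:=0,\qquad\alpha_{s+1}:=\frac q{q-\alpha_s}$$
increases to $\alpha_*:=(q-\sqrt{q^2-4q})/2$, and we set
$$\Sigma_q:=\{\alpha_s\}_{s\ge0}\ \cup\ [\alpha_*,\,q-\alpha_*]\ \cup\ \{q-\alpha_s\}_{s\ge0}.$$
By [13], these are the numbers $\alpha$ for which $\alpha I$ is a sum of $q$ orthogonal projections on some Hilbert space. We will use only the explicit description.

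Let $\lfloor x\rfloor_q$ be the largest element of $\Sigma_q$ not exceeding $x$. For $x\le q$, let $\lceil x\rceil_q$ be the smallest element not below $x$.

**Theorem 3.** *For all $p,n\ge1$, $c\ge2$ and $k\ge q-2$,*
$$\Big\lfloor1+\frac n{k+1}\Big\rfloor_q\ \le\ \kappa_{p,c}(n,n+k)^2\ \le\ \Big\lfloor1+\frac n{k+3-q}\Big\rfloor_q.$$
*The lower bound holds for every $k\ge0$.*

The two bounds are the same function of $k$, shifted by $q-2$. They therefore determine, to within $q-2$, the number of modes needed for any prescribed constant. For $q=2$ they coincide: $\kappa=\sqrt2$ if $m<2n$, and $\kappa=1$ otherwise. This covers the case $p=1$ left out of Theorem 1. The theorem also shows that the growth in $c$ stops at $k=p-1$, where $\kappa^2\le p+1$.

The function $\lfloor\cdot\rfloor_q$ is locally constant off $\Sigma_q$ and jumps only at isolated points of $\Sigma_q$. This yields the following.

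**Corollary 2.** *Let $n\to\infty$ and $m/n\to r\in(1,\infty)$, where $r/(r-1)$ is not an isolated point of $\Sigma_q$. Then*
$$\kappa_{p,c}(n,m)^2\longrightarrow\Big\lfloor\frac r{r-1}\Big\rfloor_q.$$
*If $r/(r-1)\notin\Sigma_q$, equality holds for all large $n$.*

For $c>p$, the limit looks as follows.

- If $p=2$, it equals $3,\ 2,\ \frac32,\ 1$ for $r$ in $(1,\frac32),\ (\frac32,2),\ (2,3),\ (3,\infty)$, respectively.
- If $p=3$, it descends through $4,3,\frac83,\frac52,\dots,2,\dots,\frac32,\frac43,1$, with steps accumulating at $r=2$.
- If $p\ge4$, it equals $r/(r-1)$ on $[\alpha_*,q-\alpha_*]$, with an infinite staircase on each side.

### 5.1 An extremal problem for projections

Both halves of Theorem 3 rest on one formula, proved in Appendix B.

**Lemma 5.** *Let $1\le j\le\ell$. Among all convex combinations of $q$ orthogonal projections $R_i$ of rank $j$ in $\mathbb R^\ell$,*
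$$\min\Big\|\sum_{i=1}^qt_iR_i\Big\|=\frac1{\lfloor\ell/j\rfloor_q}.$$

### 5.2 Proof of the lower bound

Take optimal projections $R_i$ for $\ell=m+1$ and $j=k+1$, and let $\beta$ be the minimum in Lemma 5. The spaces $\mathcal V_i:=\ker R_i\subset\mathbb R^{m+1}$ have dimension $n$. Every $y$ in the unit sphere $S^m$ satisfies $\min_i|R_iy|^2\le\beta$.

Fix $\eta>0$, and let $\Delta$ be the simplex of probability vectors in $\mathbb R^q$. Define an even continuous map $f:S^m\to\Delta$ by taking $f_i(y)$ proportional to $(\beta+\eta-|R_iy|^2)_+$.

The cube $\Theta$ is homeomorphic to $\Delta\times[0,1]^{p+1-q}$. Ignoring the second factor, define
$$u_{\mu,y}:=\big(1-q\,|\mu-f(y)|_\infty\big)_+\;y,\qquad\mu\in\Delta,\quad y\in S^m.$$
Given $\mu$, select a cluster $i$ with $\mu_i\ge1/q$. If $u_{\mu,y}\ne0$, then $f_i(y)>0$, and so $\operatorname{dist}(y,\mathcal V_i)^2<\beta+\eta$. Thus $\mathcal E_{\rm dict}(n,c)^2\le\beta+\eta$.

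For any DOD with $m$ modes, the map $y\mapsto\mathbf V_{f(y)}^*y$ from $S^m$ to $\mathbb R^m$ is odd and continuous. By the Borsuk–Ulam theorem, it has a zero $y$. Then $u_{f(y),y}=y$ is a unit vector orthogonal to all the modes. Hence $\mathcal E_{\rm DOD}(m)=1$, and letting $\eta\to0$ gives $\kappa^2\ge1/\beta$. ∎

### 5.3 Proof of the upper bound

We may assume that $\dim\mathcal A>m$, since otherwise a constant basis suffices. Put
$$d:=q-1,\qquad s:=m-d+1\ge n,\qquad\frac1\beta:=\Big\lfloor\frac{s+1}{s+1-n}\Big\rfloor_q.$$
The claim is that $\kappa^2\le1/\beta$.

If $q=p+1$, let $X:=\Theta$. Otherwise $q=c$; we then let $X$ be the simplex of weights, and compose with $t(\mu)$ at the end. In both cases $X$ is a convex polytope in $\mathbb R^d$. On it, $B_x$ is a piecewise linear family of convex combinations of at most $q$ of the operators $I-P_i$. Let $\lambda_1(x)\le\lambda_2(x)\le\cdots$ be its eigenvalues on $\mathcal A$.

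*Step 1: $\lambda_{s+1}\ge\beta$ everywhere.* Otherwise, for some $x$, there is a subspace $F$ of dimension $s+1$ whose unit vectors satisfy $\langle y,B_xy\rangle<\beta$. Let $R_i$ be the orthogonal projection onto a subspace of $F\cap\mathcal V_i^\perp$ of dimension $s+1-n$. Then $R_i\le I-P_i$, so $\|\sum_it_iR_i\|<\beta$. This contradicts Lemma 5.

*Step 2: the region of maximal rank.* Fix $0<\beta'<\beta$. Using a fine triangulation of $X$, choose a compact polyhedron $Y$ with
$$\{\lambda_s\le\beta'\}\subset Y\subset\{\lambda_s<\beta\}.$$
By Step 1, the first $s$ eigenvectors span a vector bundle over $Y$.

A compact polyhedron in $\mathbb R^d$ deformation retracts onto a complex of dimension at most $d-1$: its $d$-simplices can be collapsed one at a time through exposed faces. A bundle of rank $s$ over such a complex embeds in the trivial bundle of rank $s+d-1=m$ [20, §19]. Hence there is a continuous family of linear maps $G_x:\mathcal A\to\mathbb R^m$, $x\in Y$, injective on the fibers.

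This property survives small uniform perturbations. We may therefore take $G_x$ polynomial in $x$, and so defined on all of $X$.

*Step 3: the remaining region.* Let $S_x:=(\beta'I-B_x)_+$ be the positive part. Its rank is at most $s-1$ outside $Y$. Therefore the semialgebraic set
$$Z:=\{(x,y):\ x\in X\setminus Y,\ y\in\operatorname{ran}S_x,\ \|y\|=1\}$$
has dimension at most $d+s-2=m-1$.

For each $(x,y)\in Z$, the equation $(G_x+G')y=0$ imposes $m$ independent conditions on a constant matrix $G'$. The matrices satisfying it for some $(x,y)\in Z$ thus form a semialgebraic set of positive codimension. After adding a small $G'$ outside this set, $G_x$ is injective on $\operatorname{ran}S_x$ for every $x\in X$.

*Step 4: conclusion.* The maps $T_x:=G_xS_x$ are continuous and vanish on $\mathcal A^\perp$, where $B_x=I$. If $T_xr=0$, then $S_xr=0$, and so $\langle r,B_xr\rangle\ge\beta'\|r\|^2$. Lemma 3 gives $\kappa^2\le1/\beta'$. Let $\beta'\to\beta$. ∎

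## 6 Conclusions

Every dictionary can be turned into a DOD with a controlled loss of uniform accuracy. At equal reduced dimension, the worst loss is exactly $1/\sin(\pi/2c)$, and a few more modes reduce it sharply. For instance, take $p=2$ and $n=4$, the sizes of the Eikonal test in [1], with $c=100$ clusters. The worst ratio is about $63.7$ with four DOD modes, exactly $\sqrt3$ with five, and exactly $\sqrt2$ with seven.

These results concern the worst parameter of the worst problem. They are consistent with the experiments in [1], where the DOD is far more accurate on average.

Some finer points remain open. Theorem 2 gives the order in $c$ but not the best dependence on $m$, and its lower bound requires $n>k$. Theorem 3 does not give the exact constant when its two bounds differ, which happens near the jumps and along the continuous arc.

## Appendix A. Proof of Lemma 4

Balls are closed, and $C$ denotes constants depending only on $m$.

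Let $N(x,r)$ count the points of $\mathcal N$ in the ball $B(x,r)$. For each $x\in\mathcal N$, choose $r_x$ maximizing $N(x,r)/r^{m+1}$ over $r\ge\rho$, and put $N_x:=N(x,r_x)$. Comparison with $r=\rho$ and with $r=3r_x$ gives
$$r_x\le\rho N_x^{1/(m+1)},\qquad N(x,3r_x)\le3^{m+1}N_x.\tag{6}$$
In particular, $r_x\le\gamma_m^{1/m}\le1/12$ if $\gamma_m$ is small.

By the finite Vitali covering lemma, there is a subset $\mathcal N'\subset\mathcal N$ whose balls $B(x,r_x)$ are disjoint, and such that every ball of the original family lies in some $B(x,3r_x)$ with $x\in\mathcal N'$. Every subset of $\mathcal N$ of diameter at most $\rho$ then lies in one of these tripled balls. Also, $\sum_{x\in\mathcal N'}N_x\le\#\mathcal N$.

Let $G$ have independent standard Gaussian entries in an orthonormal basis of $\mathcal A$. Fix $x\in\mathcal N'$ and put $e:=x/\|x\|$. Every $z\in\mathcal N\cap B(x,3r_x)$ can be written as $z=\langle z,e\rangle e+z^\perp$, with
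$$\langle z,e\rangle\ge1/4,\qquad\|z^\perp\|\le3r_x.$$
If $G$ vanishes at a convex combination of these points, then $|Ge|\le4M$, where $M:=\max_z|Gz^\perp|$.

The vector $Ge$ is standard Gaussian in $\mathbb R^m$ and independent of $M$. By Jensen's inequality and (6), the probability of this event is at most
$$C\,\mathbb EM^m\le C\Big(\sum_z\mathbb E|Gz^\perp|^{m(m+1)}\Big)^{1/(m+1)}\le Cr_x^mN_x^{1/(m+1)}\le C\rho^mN_x.$$
Summing over $\mathcal N'$ bounds the probability of failure by $C\gamma_m$. This is less than one for small $\gamma_m$. ∎

## Appendix B. Proof of Lemma 5

**Symmetries of $\Sigma_q$.** The three smallest elements of $\Sigma_q$ are $0$, $1$ and $q/(q-1)$. The set is invariant under $x\mapsto q-x$. Its part in $[q/(q-1),q]$ is also invariant under the decreasing involution $J(x):=x/(x-1)$. For $q\le3$ this is immediate. For $q\ge4$ it follows from $J(\alpha_{s+2})=q-\alpha_s$ and $J(\alpha_*)=q-\alpha_*$.

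**Two complements.** For $1\le j\le\ell$, let $Q$ range over the convex combinations in the statement, and set
$$\lambda(j,\ell):=\max_Q\lambda_{\min}(Q),\qquad\Lambda(j,\ell):=\min_Q\lambda_{\max}(Q).$$
Replacing $R_i$ with $I-R_i$ gives, for $j<\ell$,
$$\lambda(j,\ell)=1-\Lambda(\ell-j,\ell),\qquad\Lambda(j,\ell)=1-\lambda(\ell-j,\ell).\tag{7}$$
Moreover,
$$\ell>qj\quad\Longrightarrow\quad\lambda(j,\ell)=0,\quad\Lambda(j,\ell)=1/q.\tag{8}$$
Indeed, $Q$ is then singular, and $\|Q\|\ge\max_it_i\ge1/q$, with equality for equal weights and orthogonal ranges. This proves the lemma when $\ell>qj$.

For $0\le\ell\le qj$, let $\Pi$ range over the orthogonal projections of rank $\ell$ in $(\mathbb R^j)^q$, and denote its diagonal blocks by $D_1,\dots,D_q$. Set
$$a(j,\ell):=\min_\Pi\sum_i\lambda_{\max}(D_i),\qquad b(j,\ell):=\max_\Pi\sum_i\lambda_{\min}(D_i).$$
Taking traces gives $b\le\ell/j\le a$. Replacing $\Pi$ with $I-\Pi$ gives
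$$a(j,\ell)=q-b(j,qj-\ell).\tag{9}$$

The two pairs of quantities are related by
$$\lambda=1/a,\qquad\Lambda=1/b\qquad\text{for }j\le\ell\le qj.\tag{10}$$
To see this, write $\Pi=X^\top X$, where $X=[X_1,\dots,X_q]$ and $XX^\top=I_\ell$. Let $R_i$ be a projection of rank $j$ whose range contains that of $X_i$. Then
$$\sum_i\lambda_{\min}(D_i)R_i\le\sum_iX_iX_i^\top=I\le\sum_i\lambda_{\max}(D_i)R_i,$$
whence $b\Lambda\le1\le a\lambda$.

Conversely, write $Q=YY^\top$ with $Y=[\sqrt{t_1}U_1,\dots,\sqrt{t_q}U_q]$, where $U_i$ is an orthonormal basis of $\operatorname{ran}R_i$. Let $\Pi$ be a projection of rank $\ell$ whose range contains that of $Y^\top$. Then
$$\lambda_{\min}(Q)\,\Pi\le Y^\top Y\le\lambda_{\max}(Q)\,\Pi.$$
The diagonal blocks of $Y^\top Y$ are $t_iI$. Comparing blocks and summing gives $a\lambda\le1\le b\Lambda$, which proves (10).

**Induction.** By (10), it suffices to prove that
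$$a(j,\ell)=\lceil x\rceil_q,\qquad b(j,\ell)=\lfloor x\rfloor_q,\qquad\text{where }x:=\ell/j\in[0,q].$$
We use strong induction on $j$. By (9) and the symmetry of $\Sigma_q$, we may assume that $x\le q/2$. There are four cases.

*Case $x\le1$.* The value $x=0$ is trivial. Otherwise $\sum_iX_iX_i^\top=I$ gives $a\ge1$, with equality when $\Pi$ is supported in the first block. If $x=1$, this same $\Pi$ gives $b=1$. If $x<1$, every $D_i$ is singular, so $b=0$.

*Case $1<x<q/(q-1)$.* Here $\ell>q(\ell-j)$. Relations (7), (8) and (10) give $a=q/(q-1)$ and $b=1$.

*Case $q/(q-1)\le x<2$.* The induction hypothesis applies to $j':=\ell-j<j$, and $\ell/j'=J(x)\le q$. By (7) and (10),
$$a=J\big(\lfloor J(x)\rfloor_q\big)=\lceil x\rceil_q,\qquad b=J\big(\lceil J(x)\rceil_q\big)=\lfloor x\rfloor_q.$$

*Case $2\le x\le q/2$.* Now $q\ge4$ and $x\in[\alpha_*,q-\alpha_*]$. By (10) and the trace bound, it suffices to find projections of rank $j$ with $\sum_iR_i=\alpha I$, where $\alpha:=q/x\in[2,q/2]$.

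Following [14], we build a matrix with $\ell$ rows and unit columns, one row at a time. Suppose that the squared norm of row $i$ falls short of $\alpha$ by $\delta$. Append $\lfloor\delta\rfloor$ columns equal to $e_i$. If the fractional part $\tau$ of $\delta$ is positive, also append the two columns
$$\sqrt{\tau/2}\;e_i\pm\sqrt{1-\tau/2}\;e_{i+1}.$$
This completes row $i$ and keeps the rows orthogonal. The pair contributes $2-\tau\in(1,2)$ to the next row, which is less than $\alpha$. In the last row $\tau=0$, because $\ell\alpha=qj$ is an integer. We obtain $qj$ unit columns, and orthogonal rows of squared norm $\alpha$.

Each row is supported on consecutive columns. A row that receives a pair has fewer than $\alpha-1$ single columns, and so fewer than $\alpha+3$ columns in all. Any other row has at most $\alpha+2$. Since $\alpha+3\le q+1$, every row meets at most $q$ consecutive columns.

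Columns whose indices are congruent modulo $q$ therefore have disjoint supports. The $q$ residue classes are orthonormal families of $j$ vectors each, and the projections onto their spans sum to $\alpha I$. ∎
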